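# A Short Proof of Strong Pointwise Consistency of Kernel Regression Estimates under Mixing Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Walk (2010) showed that, for identically distributed mixing data with $\mathbf E\{|Y|\log_+|Y|\}<\infty$, Nadaraya-Watson estimates converge almost surely at almost every point, whatever the distribution of the $d$-dimensional predictor. We give a short self-contained proof, in which one maximal inequality controls both the truncation error and the bias. The kernels are those of Walk's theorem: they are comparable to a bounded radially nonincreasing function which is positive near $0$ and is $o(\|x\|^{-d})$ at infinity. For bandwidths $cn^{-\gamma}$ the proof gives larger ranges than the original one, namely $0<\gamma d<1$ under $\rho$-mixing at any rate, and $0<\gamma d<(\alpha-1)/(\alpha+1)$ under $\alpha$-mixing with $\alpha_n=O(n^{-\alpha})$, $\alpha>1$.

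## 1 Introduction

A kernel regression estimate averages the responses whose predictors lie near a given point. Its almost sure (a.s.) convergence is therefore a strong law of large numbers for conditional expectations. For independent data and an arbitrary predictor distribution, such laws were obtained by Devroye (1981) and by Greblicki, Krzyżak and Pawlak (1984) for a bounded response $Y$. Kozek, Leslie and Schuster (1998) required slightly more than $\mathbf E\{|Y|\log_+|Y|\}<\infty$. Walk (2010), Theorem 3, reached this moment condition itself and admitted $\rho$-mixing and $\alpha$-mixing data with polynomial mixing rates. That theorem is the subject of the present paper.

Walk's proof, the only one known to us, truncates the responses at a small power of the index and then treats three terms. The truncation error is handled by Etemadi's (1981) monotonicity argument along a geometric subsequence and a covering lemma for kernels. The bias is handled by the density theorem of Greblicki, Krzyżak and Pawlak (1984) and a lemma of Devroye (1981). The centered sum is handled by exponential inequalities of Peligrad (1992) and Rhomari (2002), combined with variance inequalities of Peligrad (1992) and Liebscher (1996).

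We keep the division into three terms, but assume none of these auxiliary results. The main simplification is to collect all the discarded parts of the responses in one random measure,
$$\sum_{i=1}^\infty \frac{(|Y_i|-i^\kappa)_+}{i}\,\delta_{X_i},\qquad \kappa>0,$$
where $\delta_{X_i}$ is the unit mass at the $i$-th predictor. The moment condition makes this measure finite a.s. The maximal inequality for measures, which is needed for the bias anyway, can then be applied to each realization. This removes the subsequence and the covering lemma for kernels. For the centered sum only a law of large numbers for $[0,1]$-valued variables is required, and we prove it directly by splitting the indices into residue classes. Beyond basic measure theory and probability, everything used is proved below, including the maximal inequality.

Section 2 contains the law of large numbers (Lemma 1). Section 3 contains the consistency theorem (Theorem 1), the maximal inequality with its consequences (Lemmas 2 and 3), and the proof of the theorem. Remark 1 compares the statement with Walk's. Remark 2 shows that the covering lemma fails for some nonintegrable kernels admitted in his theorem, so that the present proof also closes a gap.

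## 2 A strong law of large numbers for triangular arrays

Let $(Z_n)_{n\in\mathbb N}$ be a sequence of random vectors, and let $\mathscr F_j^k$ be the $\sigma$-algebra generated by the $Z_i$ with $j\le i\le k$. We denote by $\rho_n$ and $\alpha_n$ the smallest nonnegative numbers such that, for every $k$,
$$|\mathbf{Cov}(U,V)|\le\rho_n(\mathbf{Var}\,U\cdot\mathbf{Var}\,V)^{1/2},\qquad U\in L_2(\mathscr F_1^k),\ V\in L_2(\mathscr F_{k+n}^\infty),$$
$$|\mathbf{Cov}(1_A,1_B)|\le\alpha_n,\qquad A\in\mathscr F_1^k,\ B\in\mathscr F_{k+n}^\infty .$$
One speaks of $\rho$-mixing if $\rho_n\to0$ and of $\alpha$-mixing if $\alpha_n\to0$. Stationarity is not assumed.

Results like the following lemma can be derived from the Rosenthal inequality of Shao (1995) and the Fuk-Nagaev inequality of Rio (2000), Chapter 6. The direct proof is brief. Part a) is a version of the doubling argument of Ibragimov (1975), arranged so that one induction treats the second moment and a high moment together. Part b) combines conditioning on the remote past, as in McLeish (1975), with an exponential supermartingale, as in Freedman (1973), and the convexity argument of Hoeffding (1963), Section 5.

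**Lemma 1.** *Let the $Z_i$ be identically distributed, and let $g_n$ be measurable functions with values in $[0,1]$. Let $\theta>0$, and let the positive numbers $\lambda_n$ satisfy*
$$\lambda_n\ge n\,\mathbf Eg_n(Z_1)\quad\text{and}\quad\lambda_n\ge n^\theta \tag{1}$$
*for all large $n$. Assume that*

*a) $(Z_n)$ is $\rho$-mixing, or*

*b) $\alpha_n=O(n^{-\alpha})$ for some $\alpha>1$, and $\theta>2/(\alpha+1)$.*

*Then $T_n:=\sum_{i=1}^n\big(g_n(Z_i)-\mathbf Eg_n(Z_i)\big)$ satisfies $T_n/\lambda_n\to0$ a.s.*

*Proof.* By the Borel-Cantelli lemma it suffices to show that $P\{|T_n|>\varepsilon\lambda_n\}$ is summable for each $\varepsilon\in(0,1]$. We consider only $n$ satisfying (1) and write $\xi_i:=g_n(Z_i)$. A class modulo $q$ means the intersection of a residue class modulo $q$ with $\{1,\dots,n\}$.

a) We may assume $\theta\le1$. Set $\delta:=\theta/2$, fix an integer $r>1/\delta\ge2$, and let
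$$\varphi(z):=z^2+z^{2r},$$
so that $|z|^r\le\varphi(z)$. There is a constant $C$ with
$$(a+b)^{2r}\le2^{\delta/2}(a^{2r}+b^{2r})+C|ab|^r,\qquad a,b\in\mathbb R .$$
Indeed, by symmetry and homogeneity let $|b|\le a=1$. The first term on the right suffices for small $|b|$, and the second for the remaining $b$. Choose $u_0\in(0,1)$ and then $q\in\mathbb N$, both independent of $n$, with
$$2^{1+\delta/2}+(2+2C)u_0\le2^{1+\delta},\qquad \rho_q\le u_0 .$$

Let $U$ and $V$ be centered and measurable with respect to $\mathscr F_1^k$ and $\mathscr F_{k+q}^\infty$, respectively. Suppose that $\mathbf E\varphi(U)\le u$ and $\mathbf E\varphi(V)\le u$ for some $u\le u_0$. The definition of $\rho_q$ gives $\mathbf E\{UV\}\le u_0u$ and $\mathbf E|UV|^r\le u^2+u_0u\le2u_0u$. Hence
$$\mathbf E\varphi(U+V)\le2^{1+\delta/2}u+2\,\mathbf E\{UV\}+C\,\mathbf E|UV|^r\le2^{1+\delta}u. \tag{2}$$

Now set $s:=(8n^\delta\lambda_n/u_0)^{1/2}\ge1$ and $\zeta_i:=(\xi_i-\mathbf E\xi_i)/s$. Since $|\zeta_i|\le1$ and $\mathbf{Var}\,\xi_i\le\mathbf E\xi_i\le\lambda_n/n$,
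$$\mathbf E\varphi(\zeta_i)\le\frac{2\lambda_n}{ns^2}\le u_0(2n)^{-1-\delta}.$$
By (2) and induction on $j$, every sum $W$ of the $\zeta_i$ over at most $2^j$ successive indices of one class modulo $q$ satisfies
$$\mathbf E\varphi(W)\le u_0\Big(\frac{2^j}{2n}\Big)^{1+\delta},\qquad\text{as long as }2^j\le2n .$$
Take $n\le2^j\le2n$. Then the sum over each whole class has $L_{2r}$-norm at most $1$, so $T_n$ has $L_{2r}$-norm at most $qs$. Therefore
$$P\{|T_n|>\varepsilon\lambda_n\}\le\Big(\frac{8q^2n^\delta}{u_0\varepsilon^2\lambda_n}\Big)^r=O(n^{-\delta r}),$$
which is summable.

b) Choose $\beta\in(0,\theta)$ with $\theta+\alpha\beta>2$. Set
$$q:=\lceil n^\beta\rceil,\qquad \eta_i:=\mathbf E\{\xi_i\mid\mathscr F_1^{i-q}\},\qquad R:=\sum_{i=1}^n|\eta_i-\mathbf E\xi_i|,$$
where $\mathscr F_1^k$ is trivial for $k\le0$. With $A:=\{\eta_i>\mathbf E\xi_i\}\in\mathscr F_1^{i-q}$ we have
$$\mathbf E|\eta_i-\mathbf E\xi_i|=2\,\mathbf{Cov}(1_A,\xi_i)=2\int_0^1\mathbf{Cov}(1_A,1_{\{\xi_i>v\}})\,dv\le2\alpha_q ,$$
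thus $\mathbf ER\le2n\alpha_q$.

Let $t=\pm\varepsilon$ and $D_i:=t\xi_i-(t+t^2)\eta_i$. From $e^{t\xi_i}\le1+(t+t^2)\xi_i$ we get $\mathbf E\{e^{D_i}\mid\mathscr F_1^{i-q}\}\le1$. Since $D_i$ is $\mathscr F_1^i$-measurable, successive conditioning gives $\mathbf E\exp(\sum_{i\in J}D_i)\le1$ for each class $J$ modulo $q$. Averaging over the $q$ classes, we obtain by convexity
$$\mathbf E\exp\Big(\frac1q\sum_{i=1}^nD_i\Big)\le1 .$$
Moreover,
$$tT_n=\sum_{i=1}^nD_i+(t+t^2)\sum_{i=1}^n(\eta_i-\mathbf E\xi_i)+t^2\sum_{i=1}^n\mathbf E\xi_i\le\sum_{i=1}^nD_i+2\varepsilon R+\varepsilon^2\lambda_n .$$
So $|T_n|\le4\varepsilon\lambda_n$ whenever $R\le\varepsilon\lambda_n$ and $\sum_iD_i\le\varepsilon^2\lambda_n$ for both signs of $t$. Markov's inequality yields
$$P\{|T_n|>4\varepsilon\lambda_n\}\le2e^{-\varepsilon^2\lambda_n/q}+\frac{2n\alpha_q}{\varepsilon\lambda_n}\le2e^{-\varepsilon^2n^{\theta-\beta}/2}+O(n^{1-\theta-\alpha\beta}).$$
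This is summable, and $\varepsilon$ was arbitrary. □

## 3 Pointwise consistency of kernel regression estimates

Let $X$ be a $d$-dimensional random vector with distribution $\mu$, let $Y$ be an integrable real random variable, and let $m(x):=\mathbf E\{Y\mid X=x\}$. Given observations $(X_i,Y_i)$, a kernel $K$ and bandwidths $h_n>0$, the Nadaraya-Watson estimate of $m$ is
$$m_n(x):=\frac{\sum_{i=1}^nY_iK_n(x,X_i)}{\sum_{i=1}^nK_n(x,X_i)},\qquad K_n(x,t):=K\Big(\frac{x-t}{h_n}\Big),$$
with $0/0:=0$. Throughout this section $h_n\to0$, and $K$ is a Borel function with
$$c_1H(\|x\|)\le K(x)\le c_2H(\|x\|),\qquad x\in\mathbb R^d, \tag{3}$$
where $0<c_1\le c_2<\infty$ and
$$H:[0,\infty)\to[0,\infty)\text{ is nonincreasing},\qquad H(+0)>0,\qquad t^dH(t)\to0\quad(t\to\infty). \tag{4}$$
We write "mod $\mu$" for "for $\mu$-almost all $x$".

**Theorem 1.** *Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ have the same distribution, with $\mathbf E\{|Y|\log_+|Y|\}<\infty$. Let $K$ satisfy (3) and (4), and let $h_n\to0$ with $h_n\ge cn^{-\gamma}$ for some $c,\gamma>0$. Assume that the sequence $((X_n,Y_n))$ is*

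*a) $\rho$-mixing, and $\gamma d<1$, or*

*b) $\alpha$-mixing with $\alpha_n=O(n^{-\alpha})$ for some $\alpha>1$, and $\gamma d<(\alpha-1)/(\alpha+1)$.*

*Then*
$$m_n(x)\to m(x)\quad a.s.\quad\mathrm{mod}\ \mu .$$

*Remark 1.* Theorem 1 contains both parts of Walk (2010), Theorem 3, where $h_n=cn^{-\gamma}$. Part a) there requires $\rho_n=O(n^{-\rho})$ for some $\rho>0$ and $\gamma d<2\rho/(1+2\rho)$. Part b) there requires $\gamma d<(2\alpha-2)/(2\alpha+3)$. The moment condition and the kernels are the same. (The word "nondecreasing" for $H$ in that statement is a misprint, since it contradicts the other two conditions in (4).)

From now on $x$ ranges over the support of $\mu$, which has $\mu$-measure one. Let $S_{x,r}$ be the closed ball with center $x$ and radius $r$. For a finite Borel measure $\nu$ on $\mathbb R^d$ set
$$M\nu(x):=\sup_{r>0,\ r\in\mathbb Q}\frac{\nu(S_{x,r})}{\mu(S_{x,r})}.$$
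The next lemma is the classic maximal inequality based on Besicovitch's covering argument, see Mattila (1995), Chapter 2.

**Lemma 2.** *There is a constant $C_d$, depending only on $d$, such that for all finite measures $\nu$ and all $\varepsilon>0$*
$$\mu\{M\nu>\varepsilon\}\le C_d\,\nu(\mathbb R^d)/\varepsilon .$$

*Proof.* Enumerate the positive rationals as $r_1,r_2,\dots$. Let $B_N$ be the set of those $x$ with $\|x\|\le N$ for which $\nu(S_{x,r})>\varepsilon\mu(S_{x,r})$ for some $r=r(x)\in\{r_1,\dots,r_N\}$. These Borel sets increase to $\{M\nu>\varepsilon\}$.

Select balls $S_{x,r(x)}$ successively, each time taking a point $x\in B_N$ with largest $r(x)$ among those not yet covered. The distance between two selected centers exceeds both radii. Since $B_N$ is bounded, the selection ends after finitely many steps with a cover of $B_N$.

If $z$ lies in two selected balls, with centers $x$ and $x'$, then $\|x-x'\|>\max\{\|x-z\|,\|x'-z\|\}$. So $x-z$ and $x'-z$ are nonzero and form an angle greater than $\pi/3$. By compactness of the unit sphere, the number of selected balls containing $z$ is at most a constant $C_d$. Summation over the selected balls gives $\varepsilon\mu(B_N)\le C_d\,\nu(\mathbb R^d)$. Now let $N\to\infty$. □

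By (3) and (4), $K\ge b\,1_{S_{0,a}}$ for some $a,b>0$. We can thus define
$$p_n(x):=\int K_n(x,t)\,\mu(dt)>0,\qquad A_n\nu(x):=\frac1{p_n(x)}\int K_n(x,t)\,\nu(dt).$$
For $f\in L_1(\mu)$ we write $A_nf$ for $A_n(f\mu)$, where $f\mu$ has $\mu$-density $f$. Parts b) and c) of the following lemma are due to Devroye (1981) and to Greblicki, Krzyżak and Pawlak (1984), respectively. The decomposition of the kernel into level sets also comes from the latter paper.

**Lemma 3.** *a) If $\nu_1\ge\nu_2\ge\cdots$ are finite measures with $\nu_n(\mathbb R^d)\to0$, then $A_n\nu_n(x)\to0$ mod $\mu$.*

*b) $\liminf p_n(x)/h_n^d>0$ mod $\mu$.*

*c) If $f\in L_1(\mu)$, then $A_nf(x)\to f(x)$ mod $\mu$.*

*Proof.* For $s>0$ the set $L_s:=\{t:H(\|x-t\|/h_n)>s\}$ is empty or an open or closed ball with center $x$, possibly of radius $0$. Such a ball is a monotone limit of closed balls with positive rational radii. Hence $\nu(L_s)\le M\nu(x)\,\mu(L_s)$ whenever $M\nu(x)<\infty$. Integration over $s$ and (3) give, for every finite measure $\nu$ and every $n$,
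$$A_n\nu\le\frac{c_2}{c_1}M\nu . \tag{5}$$

a) The functions $M\nu_n$ decrease, and they tend to $0$ in $\mu$-measure by Lemma 2. So they tend to $0$ mod $\mu$, and (5) applies.

b) Let $\nu$ be the standard normal distribution on $\mathbb R^d$. By (5),
$$b\,\nu(S_{x,ah_n})\le\frac{c_2}{c_1}M\nu(x)\,p_n(x).$$
Here $\nu(S_{x,ah_n})/h_n^d$ has a positive limit, and $M\nu(x)<\infty$ mod $\mu$ by Lemma 2.

c) For bounded continuous $g$ and $\delta>0$,
$$|A_ng(x)-g(x)|\le\sup_{t\in S_{x,\delta}}|g(t)-g(x)|+2c_2\sup|g|\,\frac{H(\delta/h_n)}{p_n(x)} .$$
The last term tends to $0$ mod $\mu$ by b) and (4). Letting $\delta\downarrow0$ we obtain $A_ng\to g$ mod $\mu$. Therefore, by (5),
$$\limsup_n|A_nf-f|\le\frac{c_2}{c_1}M(|f-g|\mu)+|f-g|\quad\mathrm{mod}\ \mu .$$
As $g\to f$ in $L_1(\mu)$, the right-hand side tends to $0$ in $\mu$-measure by Lemma 2. The left-hand side does not depend on $g$, so it vanishes mod $\mu$. □

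*Proof (of Theorem 1).* We may assume $K\le1$. It is enough to prove, for $Y\ge0$, that
$$\overline m_n(x):=\frac1{np_n(x)}\sum_{i=1}^nY_iK_n(x,X_i)\to m(x)\quad a.s.\quad\mathrm{mod}\ \mu . \tag{6}$$
Indeed, (6) then applies to the responses $Y_+$, $Y_-$ and $1$, for which the mixing coefficients are no larger, and the assertion follows by forming a difference and a quotient.

Choose $\kappa>0$ so small that $\theta:=1-\gamma d-2\kappa$ is positive in case a) and exceeds $2/(\alpha+1)$ in case b). Let $m_n^*$ be defined like $\overline m_n$, with $Y_i$ replaced by $\min\{Y_i,n^\kappa\}$.

In the first step we treat the truncation error. Consider the decreasing sequence of random measures
$$\tau_n:=\sum_{i=1}^\infty\frac{(Y_i-i^\kappa)_+}{\max\{i,n\}}\,\delta_{X_i}.$$
Comparison of the terms with $i\le n$ shows that $0\le\overline m_n-m_n^*\le A_n\tau_n$. Further,
$$\mathbf E\,\tau_1(\mathbb R^d)\le\mathbf E\Big\{Y\sum_{1\le i<Y^{1/\kappa}}\frac1i\Big\}\le\mathbf E\Big\{Y\Big(1+\frac1\kappa\log_+Y\Big)\Big\}<\infty .$$
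Thus for almost every realization $\tau_1$ is finite, and $\tau_n(\mathbb R^d)\to0$ by dominated convergence. We apply Lemma 3a to each such realization. Since $\overline m_n-m_n^*$ is jointly measurable in $x$ and the data, Fubini's theorem gives
$$\overline m_n(x)-m_n^*(x)\to0\quad a.s.\quad\mathrm{mod}\ \mu . \tag{7}$$

In the second step we treat the bias. The finite measures $\sigma_n(B):=\mathbf E\{(Y-n^\kappa)_+1_{\{X\in B\}}\}$ decrease, and their masses tend to $0$. By Lemma 3c and Lemma 3a,
$$\mathbf Em_n^*(x)=A_nm(x)-A_n\sigma_n(x)\to m(x)\quad\mathrm{mod}\ \mu . \tag{8}$$

In the third step we treat the centered sum. Fix $x$ with $0\le m(x)<\infty$ at which (8) and Lemma 3b hold. In Lemma 1 take $Z_i:=(X_i,Y_i)$ and
$$g_n(Z_i):=n^{-\kappa}\min\{Y_i,n^\kappa\}K_n(x,X_i),\qquad\lambda_n:=(m(x)+1)\,n^{1-\kappa}p_n(x).$$
For large $n$ we have $n\,\mathbf Eg_n(Z_1)=n^{1-\kappa}p_n(x)\,\mathbf Em_n^*(x)\le\lambda_n$ by (8). By Lemma 3b, $\lambda_n$ is at least a positive multiple of $n^{1-\kappa-\gamma d}=n^{\theta+\kappa}$. So (1) holds for large $n$, and Lemma 1 yields
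$$m_n^*(x)-\mathbf Em_n^*(x)=(m(x)+1)\,T_n/\lambda_n\to0\quad a.s.$$
Together with (7) and (8) this proves (6). □

*Remark 2.* The covering lemma in Walk (2010), Lemma 7, asserts in particular that
$$I(h):=\int\frac{K(x/h)}{\int K((x-t)/h)\,\mu(dt)}\,\mu(dx)$$
is bounded in $h>0$ under (3) and (4). This is true for integrable $K$ (see Györfi et al. (2002), Lemma 23.6), and hence for the usual kernels. But (4) does not imply integrability, and without it the bound can fail.

Let $d=1$ and $K(x)=H(|x|)$ with $H(t)=1/((t+e)\log(t+e))$, and let $\mu$ have density $1/(2\sqrt t)$ on $(0,1)$. Then
$$I(h)=\int_0^{1/h}\frac{H(y)\,y^{-1/2}}{\int_0^{1/h}H(|y-v|)\,v^{-1/2}\,dv}\,dy .$$
Let $y\ge2$. Because $H(t)\le1/t$, the ranges $v<y/2$ and $v>2y$ contribute $O(y^{-1/2})$ to the denominator, uniformly in $h$. The remaining range contributes at most
$$2\sqrt{2/y}\int_0^yH(t)\,dt=2\sqrt{2/y}\,\log\log(y+e).$$
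Hence, with a positive constant,
$$I(h)\ge\mathrm{const}\int_2^{1/h}\frac{dy}{(y+e)\log(y+e)\log\log(y+e)}\to\infty\qquad(h\to0).$$
Inequality (5) needs no integrability of $K$, so the proof of Theorem 1 covers such kernels as well.

## References

1. Devroye, L.: On the almost everywhere convergence of nonparametric regression function estimates. *Annals of Statistics* **9**, 1310-1319 (1981).
2. Etemadi, N.: An elementary proof of the strong law of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* **55**, 119-122 (1981).
3. Freedman, D.: Another note on the Borel-Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability* **1**, 910-925 (1973).
4. Greblicki, W., Krzyżak, A., Pawlak, M.: Distribution-free pointwise consistency of kernel regression estimate. *Annals of Statistics* **12**, 1570-1575 (1984).
5. Györfi, L., Kohler, M., Krzyżak, A., Walk, H.: *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York (2002).
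6. Hoeffding, W.: Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* **58**, 13-30 (1963).
7. Ibragimov, I.A.: A note on the central limit theorem for dependent random variables. *Theory of Probability and its Applications* **20**, 135-141 (1975).
8. Kozek, A.S., Leslie, J.R., Schuster, E.F.: On a universal strong law of large numbers for conditional expectations. *Bernoulli* **4**, 143-165 (1998).
9. Liebscher, E.: Strong convergence of sums of $\alpha$-mixing random variables with applications to density estimation. *Stochastic Processes and their Applications* **65**, 69-80 (1996).
10. Mattila, P.: *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press, Cambridge (1995).
11. McLeish, D.L.: A maximal inequality and dependent strong laws. *Annals of Probability* **3**, 829-839 (1975).
12. Peligrad, M.: Properties of uniform consistency of the kernel estimators of density and of regression functions under dependence assumptions. *Stochastics and Stochastics Reports* **40**, 147-168 (1992).
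13. Rhomari, N.: Approximation et inégalités exponentielles pour les sommes de vecteurs aléatoires dépendants. *Comptes Rendus de l'Académie des Sciences Paris, Série I* **334**, 149-154 (2002).
14. Rio, E.: *Théorie asymptotique des processus aléatoires faiblement dépendants.* Springer, Berlin (2000).
15. Shao, Q.-M.: Maximal inequalities for partial sums of $\rho$-mixing sequences. *Annals of Probability* **23**, 948-965 (1995).
16. Walk, H.: *Strong Laws of Large Numbers and Nonparametric Estimation.* Preprint 2009/003, Fachbereich Mathematik, Universität Stuttgart, revised version of 29 April (2010).
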